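# A characterization of belief function logic by interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A logic of belief functions can be obtained by placing Łukasiewicz probability logic over the minimal epistemic logic MEL. Its belief formulas also make sense for coherent lower probabilities, many classes of which generalize both probability and MEL. This paper shows that interpolation tells these classes apart. Consider the logics of coherent lower probabilities that are defined by axiom schemes, admit every probability measure, and admit total ignorance about one proposition. Exactly three of them have deductive interpolation: the logics of belief functions, of belief functions whose focal sets have at most two elements, and of lower envelopes of two probabilities. Only the first admits all the models of MEL. For 2-monotone lower probabilities the assumption on ignorance can be dropped. The logics with interpolation that admit every probability are then belief function logic and a one-parameter family of its extensions.

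## 1. Introduction

A general calculus of uncertainty has to accommodate two kinds of information. One is probabilistic. The other is merely incomplete: the agent knows that the actual world lies in some set, and nothing more. Each kind has a simple logic. Hájek, Godo and Esteva (1995) treat "$\varphi$ is probable" as a many-valued proposition of Łukasiewicz logic Ł. Banerjee and Dubois (2014) describe incomplete information by the logic MEL, whose models are non-empty sets of interpretations. Dubois, Godo and Prade (2023), simplifying a system of Godo, Hájek and Esteva (2003), place the first logic over the second. Their logic FB(MEL, Ł) is complete for the belief functions of Shafer (1976), and they note that one further axiom scheme turns it into probability logic or into possibilistic logic.

Belief functions are not the only common generalization of the two kinds of information. Coherent lower probabilities (Walley, 1991) form a larger one, with logics due to Halpern and Pucella (2002) and Marchioni (2008). The $k$-monotone capacities lie in between. Since coherence does not require total monotonicity, one may ask whether FB(MEL, Ł) has a basic logical property that all these competitors lack.

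We show that interpolation is such a property. It requires that an inference from one formula to another can be routed through the propositional variables they share. Its semantic counterpart is amalgamation: two assessments that agree on their common vocabulary must be marginals of one assessment of the same kind.

This marginal problem has been studied for individual calculi. It is solvable for probabilities (Vorob'ev, 1962), for belief functions (Studený, 1995; Jiroušek, Vejnarová and Daniel, 2007), and for coherent lower previsions, where agreement is required on all gambles and not just on events (Miranda and Zaffalon, 2020). Bérczi et al. (2025) construct couplings of submodular functions, which is the case of disjoint vocabularies. Here we ask the converse question, as Maksimova (1977, 1979) did for superintuitionistic and modal logics: which calculi have the property? To our knowledge this has not been considered for lower probabilities.

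We give two answers, both for classes of coherent lower probabilities that are defined by axiom schemes and contain all probability measures.

- If the members of the class are 2-monotone, interpolation forces them to be totally monotone. Theorem 6.4 lists the possible classes.
- If the class admits total ignorance about one proposition, there are exactly three possibilities (Theorem 7.4). If it admits total ignorance among three alternatives, it has interpolation if and only if it is the class of all belief functions (Corollary 7.5).

The paper is organized as follows. Sections 2 and 3 recall lower probability logics and the link between interpolation and amalgamation. Section 4 presents the classes that occur in the classification. Section 5 attaches a generic algebra of events to any class with amalgamation. Section 6 treats 2-monotone classes and Section 7 the general case. The conclusion discusses the role of each assumption.

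## 2. Background I: lower probabilities and their logics

Frames $X,Y,\dots$ are finite and non-empty. A *lower probability* on $X$, always understood to be coherent, is a function $L(A)=\min_{P\in\mathcal P}P(A)$ on subsets of $X$, where $\mathcal P$ is a non-empty closed set of probabilities. Its conjugate is $U(A)=1-L(X\setminus A)$, and its *core* is the set of probabilities $P\ge L$. It is *2-monotone* if
$$L(A\cup A')+L(A\cap A')\ge L(A)+L(A')\quad\text{for all }A,A'.$$
The *image* of $L$ under a map $h:X\to Y$ is the lower probability $hL(A)=L(h^{-1}A)$.

A MEL model $\emptyset\ne E\subseteq X$ is identified with the lower probability $N_E$ that equals 1 on supersets of $E$ and 0 elsewhere. *Belief functions* are the mixtures $\sum_E m(E)N_E$, and $E$ is *focal* if $m(E)>0$. The function $N_X$ is called *vacuous*. On a two-element frame it expresses total ignorance about one proposition.

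*B-formulas* are built by Łukasiewicz connectives from atoms $B\varphi$, where $\varphi$ is a classical formula, possibly $\top$ or $\bot$. For a finite set $V$ of propositional variables, let $\Omega_V=\{0,1\}^V$. A lower probability $L$ on $\Omega_V$ gives $B\varphi$ the value $L(Mod(\varphi))$. It is a *model* of a B-formula if that formula gets value 1.

Apart from continuity of the connectives, we need one consequence of McNaughton's theorem (see Mundici, 2011). Call a finite union of polytopes with rational vertices a *rational polyhedron*.

> The subsets of $[0,1]^n$ on which a Łukasiewicz formula in $n$ variables takes value 1 are exactly the rational polyhedra.

In particular, closed rational boxes and complements of relatively open rational boxes are defined by formulas. Hence every closed subset of the cube is defined by a set of formulas.

**Definition 2.1.** A lower probability on $X$ *validates* a B-formula, read as an axiom scheme, if the formula gets value 1 however its variables are interpreted by subsets of $X$. An *axiomatic class* $\mathcal C$ is the class of all lower probabilities that validate some given set of schemes. Its members on $X$ form the set $\mathcal C(X)$.

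**Lemma 2.2.** *A class of lower probabilities is axiomatic iff it is stable under images and every $\mathcal C(X)$ is closed.*

*Proof.* An interpretation of $V$ by subsets of $X$ is a map $X\to\Omega_V$. Necessity follows from this and from continuity. Conversely, let $L\notin\mathcal C(X)$ and take an injection $c:X\to\Omega_V$. As $c$ has a left inverse, $cL\notin\mathcal C(\Omega_V)$. Choose an open rational box around $cL$ that misses $\mathcal C(\Omega_V)$. A formula defining its complement is validated by all members of $\mathcal C$, but not by $L$. ∎

For formulas over $V$, write $T\models_{\mathcal C}\mathcal B$ if every model of $T$ in $\mathcal C(\Omega_V)$ is a model of $\mathcal B$. Enlarging $V$ does not change this relation, because projections between the sets $\Omega_V$ have sections. For belief functions and finite $T$, it coincides with derivability in FB(MEL, Ł), by the completeness theorem of Dubois, Godo and Prade (2023).

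## 3. Background II: interpolation and amalgamation

**Definition 3.1.** Let $\mathcal C$ be an axiomatic class.

- $\mathcal C$ has *(deductive) interpolation* if, whenever $\mathcal A\models_{\mathcal C}\mathcal B$, there is a set $T$ of consequences of $\mathcal A$ such that $T\models_{\mathcal C}\mathcal B$ and $T$ uses only the propositional variables common to $\mathcal A$ and $\mathcal B$.
- $\mathcal C$ has *amalgamation* if, for all surjections $h_i:X_i\to X_0$ and all $L_i\in\mathcal C(X_i)$ ($i=1,2$) with $h_1L_1=h_2L_2$, some member of $\mathcal C$ on the fibre product
$$X_1\times_{X_0}X_2=\{(x_1,x_2):h_1x_1=h_2x_2\}$$
has marginals $L_1$ and $L_2$.

The usual equivalence between these properties holds in our setting.

**Proposition 3.2.** *An axiomatic class has interpolation iff it has amalgamation. In that case $T$ can be chosen to depend only on $\mathcal A$ and the common variables. If moreover every $\mathcal C(X)$ is a rational polyhedron, $T$ can be a single formula.*

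*Proof.* Assume amalgamation. Let $V_1,V_2$ be the variables of $\mathcal A,\mathcal B$, and put $V_0=V_1\cap V_2$. The marginals on $\Omega_{V_0}$ of the models of $\mathcal A$ in $\mathcal C(\Omega_{V_1})$ form a compact set, which is a rational polyhedron if $\mathcal C(\Omega_{V_1})$ is one. Let $T$ define this set. Any model of $T$ in $\mathcal C(\Omega_{V_2})$ can be amalgamated with a model of $\mathcal A$, so it is a model of $\mathcal B$.

Assume interpolation, and let $h_i,L_i$ be given. Take disjoint sets of variables $W_0,W_1,W_2$ and injections $c_i:X_i\to\Omega_{W_i}$. For $i=1,2$, let $L_i'$ be the image of $L_i$ under $x\mapsto(c_0h_ix,c_ix)$. Then $L_1'$ and $L_2'$ agree on $\Omega_{W_0}$.

Suppose that no member of $\mathcal C(\Omega_{W_0\cup W_1\cup W_2})$ has marginals $L_1',L_2'$. By compactness, there are a closed rational box $R_1\ni L_1'$ and an open rational box $R_2\ni L_2'$ such that no member has its pair of marginals in $R_1\times R_2$. Let $\mathcal A$ define $R_1$ and let $\mathcal B$ define the complement of $R_2$. Then $\mathcal A\models_{\mathcal C}\mathcal B$. An interpolant holds in $L_1'$, hence in $L_2'$. So $\mathcal B$ holds in $L_2'$, a contradiction.

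Thus some $L$ in $\mathcal C$ has marginals $L_1',L_2'$. Events of lower probability 1 are closed under intersection, so $L$ gives value 1 to the copy of $X_1\times_{X_0}X_2$ inside $\Omega_{W_0\cup W_1\cup W_2}$. Its image under a retraction onto that copy is the required amalgam. ∎

**Example 3.3.** Amalgamation fails for the class of all lower probabilities. On $X=\mathbb Z_3\times\{1,2,3\}$, let $P_i$ be uniform on row $i$, and let $L=\min_iP_i$. A set with one point in each row has $L=U=1/3$. So the members of the core are constant on rows, that is, they are the mixtures of the $P_i$.

Let $h_1$ send the points of row $i$ to $i,i,i+1$, and let $h_2$ send them to $i,i,i-1$. Then $h_1L=h_2L$, since both give each point of $\mathbb Z_3$ the interval $[0,2/3]$. The core of an amalgam would contain a probability with first marginal $P_0$. But $h_1P_0=(2/3,1/3,0)$ is not a mixture of the $h_2P_i$.

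## 4. Some logics with interpolation

We use the following classes:

- $\mathbf{Prob}$, the probabilities, and $\mathbf{Bel}$, the belief functions;
- $\mathbf{Bel}_2$, the belief functions whose focal sets have at most two elements;
- $\mathbf{Env}_2$, the functions $\min(P,Q)$, where $P$ and $Q$ are probabilities;
- for $0\le\lambda\le1$, the class $\mathbf{Bel}_2^\lambda$ of functions $\tau_\lambda L=\lambda L+(1-\lambda)(L+U)/2$ with $L\in\mathbf{Bel}_2$.

The map $\tau_\lambda$ leaves a fraction $\lambda$ of the mass of each two-element focal set in place and shares the rest equally between its two points. So $\mathbf{Bel}_2^0=\mathbf{Prob}$ and $\mathbf{Bel}_2^1=\mathbf{Bel}_2$. All these classes contain $\mathbf{Prob}$, and they are axiomatic by Lemma 2.2.

**Proposition 4.1.** *The classes $\mathbf{Bel}$, $\mathbf{Env}_2$ and $\mathbf{Bel}_2^\lambda$ ($0\le\lambda\le1$) have amalgamation.*

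*Proof.* For $\mathbf{Bel}$ we use the composition of Jiroušek, Vejnarová and Daniel (2007). Let $m_1,m_2$ be the mass assignments and $m_0$ their common image. For focal sets $E_1,E_2$ with $h_1E_1=h_2E_2=E_0$, give mass $m_1(E_1)m_2(E_2)/m_0(E_0)$ to $E_1\times_{X_0}E_2$. This set projects onto $E_1$ and onto $E_2$, so the marginals are correct. The construction preserves $\mathbf{Prob}$.

For $\mathbf{Bel}_2$, this set is too large only when $E_1=\{x,x'\}$, $E_2=\{y,y'\}$ and $|E_0|=1$. In that case use $\{(x,y),(x',y')\}$ instead. For $\lambda>0$, the map $\tau_\lambda$ commutes with images, and it is injective because it preserves $(L+U)/2$. Hence $\mathbf{Bel}_2^\lambda$ inherits amalgamation from $\mathbf{Bel}_2$.

Finally, $L=\min(P,Q)$ determines the pair $\{P,Q\}$. Indeed $P+Q=L+U$, and $d=P-Q$ satisfies $|d(A)|=U(A)-L(A)$. This determines $d$ up to sign, since
$$2d(\{x\})d(\{x'\})=d(\{x,x'\})^2-d(\{x\})^2-d(\{x'\})^2\qquad(x\ne x').$$
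So if $L_i=\min(P_i,Q_i)$ have a common image, we may assume that $h_1P_1=h_2P_2$ and $h_1Q_1=h_2Q_2$. Amalgamate the $P_i$ and the $Q_i$ separately and take the minimum. ∎

**Remark 1.** The classes $\mathbf{Bel}$, $\mathbf{Bel}_2$ and $\mathbf{Env}_2$ are rational polyhedra on each frame, so they have single-formula interpolants. This extends to the whole language of FB(MEL, Ł), which has atoms $P\Phi$ for arbitrary MEL formulas $\Phi$. By Möbius inversion, the value of $P\Phi$ is an integer combination of degrees of belief. Hence every formula has the same models as a B-formula in the same variables.

## 5. A generic algebra of events

From now on $\mathcal C$ is an axiomatic class that contains $\mathbf{Prob}$ and has amalgamation. We collect all its members in one structure, by a standard chain construction from model theory (see Hodges, 1993).

Let $\mathbb A$ be a Boolean algebra, whose elements we call events, with a function $L:\mathbb A\to[0,1]$. Put $U(a)=1-L(\neg a)$. A *partition* is a finite family $\mathbf a=(a_x)_{x\in X}$ of disjoint events with join 1, zero cells being allowed. Write $a_A=\bigvee_{x\in A}a_x$. The *type* of $\mathbf a$ is the function $L_{\mathbf a}(A)=L(a_A)$. A partition $\mathbf a'$ *refines $\mathbf a$ along* $h:X'\to X$ if $a_x=a'_{h^{-1}(x)}$ for all $x$.

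Call $(\mathbb A,L)$ a *$\mathcal C$-algebra* if all types belong to $\mathcal C$ and $U(a)>0$ for $a\neq0$. The second condition can always be obtained by dividing out the ideal $\{a:U(a)=0\}$, and we do so tacitly.

**Lemma 5.1.** *There is a $\mathcal C$-algebra with the following properties.*

*(G1) If $\mathbf a$ is a partition indexed by $X$, $h:X'\to X$ is onto, and $L'\in\mathcal C(X')$ satisfies $hL'=L_{\mathbf a}$, then $\mathbf a$ has a refinement along $h$ of type $L'$.*

*(G2) If $a_1\le a_2\le\dots\le b_2\le b_1$, there is an event $e$ with $a_n\le e\le b_n$ for all $n$.*

*Proof.* Unions of chains of $\mathcal C$-algebras are $\mathcal C$-algebras. So are ultraproducts, with $L$ defined as the ultralimit, because each $\mathcal C(X)$ is closed.

Consider an instance of (G1) in a $\mathcal C$-algebra $\mathbb A$, and a finite subalgebra $\mathbb B$ containing $\mathbf a$. The atoms of $\mathbb B$, with zero cells added if necessary, refine $\mathbf a$ along a surjection. Amalgamating their type with $L'$ embeds $\mathbb B$ in a finite $\mathcal C$-algebra $\mathbb B'$ that solves the instance. Take an ultrafilter on these subalgebras that contains all the sets $\{\mathbb B:\mathbb B\supseteq\mathbb B_0\}$. The ultraproduct of the $\mathbb B'$ extends $\mathbb A$ and solves the instance. By transfinite iteration, some extension solves all instances of (G1) from $\mathbb A$.

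In a non-principal ultrapower of $\mathbb A$ over $\mathbb N$, each instance of (G2) from $\mathbb A$ is solved by the class of the sequence $(a_n)$. Starting from the two-element algebra, alternate the two extensions $\omega_1$ times, taking unions at limits. Every instance in the final union already occurs at some stage, and is therefore solved. ∎

Fix such an algebra $\mathbb A$. By (G1) applied to the trivial partition, its types are exactly the members of $\mathcal C$. Also, if two partitions have the same type, (G1) lets us *copy* any refinement of one to the other.

Let $K\subseteq[0,1]^{\mathbb A}$ be the compact convex set of finitely additive probabilities $P\ge L$. Each event $a$ defines a function $\hat a(P)=P(a)$ on $K$. Each partition defines a set of probability vectors
$$K_{\mathbf a}=\{(P(a_x))_{x\in X}:P\in K\}.$$

**Lemma 5.2.** *(i) $L(a)=\min\hat a$ and $U(a)=\max\hat a$. (ii) If $L_{\mathbf a}=L_{\mathbf b}$, then $K_{\mathbf a}=K_{\mathbf b}$.*

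*Proof.* For a finite subalgebra $\mathbb B$, let $K^{\mathbb B}$ consist of the functions in $[0,1]^{\mathbb A}$ whose restriction to $\mathbb B$ is a probability dominating $L$. These compact sets are directed downwards and have intersection $K$. So a closed condition is satisfiable in $K$ iff it is satisfiable in every $K^{\mathbb B}$. Coherence of types now gives (i).

It also follows that $q\in K_{\mathbf a}$ iff, for every refinement $\mathbf a'$ of $\mathbf a$ along a surjection $h$, the vector $q$ is the image under $h$ of a member of the core of $L_{\mathbf a'}$. By (G1), the pairs $(h,L_{\mathbf a'})$ that occur depend only on $L_{\mathbf a}$. This gives (ii). ∎

An event $w$ is *precise* if $\hat w$ is constant, and we then call $L(w)$ its *value*. Precise events are closed under complements and disjoint joins, though not necessarily under meets (see Derr and Williamson, 2023). Since $\mathbf{Prob}\subseteq\mathcal C$, property (G1) gives:

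*(G3) A precise event can be split into precise events with any prescribed non-negative values adding up to its own.*

## 6. From 2-monotonicity to total monotonicity

In this section all members of $\mathcal C$ are 2-monotone. We show that each $\mathcal C(X)$ is a simplex, and then find its vertices by looking at the two-element frame. The first lemma is well known (cf. Nehring, 1999).

**Lemma 6.1.** *If $w$ is precise, then $L(a)=L(a\wedge w)+L(a\wedge\neg w)$ for every $a$. The precise events form a subalgebra.*

*Proof.* By 2-monotonicity,
$$L(a)+L(w)\le L(a\vee w)+L(a\wedge w),\qquad L(a\vee w)+L(\neg w)\le1+L(a\wedge\neg w).$$
Adding these and using $L(w)+L(\neg w)=1$ gives one inequality. The other is superadditivity. It follows that the four cells generated by two precise events have lower probabilities adding up to 1, so they are precise. ∎

For a partition $\mathbf a$ and a precise event $w$, put $L_{\mathbf a}[w](A)=L(w\wedge a_A)$. By Lemma 6.1, the vector $L_{\mathbf a}[w]$ is additive in $w$.

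**Lemma 6.2.** *The set $\mathcal C(X)$ is convex. It contains $L_{\mathbf a}[w]/L(w)$ for every partition $\mathbf a$ indexed by $X$ and every precise $w\ne0$.*

*Proof.* Let $D$ be the set of these normalized vectors. Taking $w=1$ shows that $\mathcal C(X)\subseteq D$. It therefore suffices to show that convex combinations of members of $D$ lie in $\mathcal C(X)$.

Let $M=L_{\mathbf a}[w]/L(w)$, let $z$ be a precise event of value $s\le L(w)$, and let $\varepsilon>0$. We claim that $z$ can be split into events $(b_x)_{x\in X}$ with
$$|L(b_A)-sM(A)|\le\varepsilon\quad\text{for all }A\subseteq X.\tag{1}$$

Split $w$ into $n$ precise events $w_j$ of equal value. The polytope
$$\Big\{\theta\in[0,1]^n:\ \sum_j\theta_jL_{\mathbf a}[w_j]=sM\Big\}$$
contains the constant vector $s/L(w)$. So it has a vertex $\theta$, and a vertex has at most $2^{|X|}$ coordinates outside $\{0,1\}$. Take from each $w_j$ a precise part of value $\theta_jL(w_j)$, and let $w'$ be the join of these parts. Then $w'$ has value $s$, and $L_{\mathbf a}[w']$ differs from $sM$ by at most $2^{|X|}/n$ in each coordinate. Now $(w',\neg w')$ and $(z,\neg z)$ have the same type. Copying the splitting $(w'\wedge a_x)_x$ of $w'$ to $z$ proves (1), if $n$ is large.

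Next let $\sum_{i\le r}t_iM_i$ be a convex combination with $M_i\in D$. Fix $q$ so large that the claim applies to each $M_i$ with $s=t_i/q$. Split 1 into precise events $z_{ij}$ of value $t_i/q$, for $i\le r$ and $j\le q$. Apply (1) to each $z_{ij}$, and join the cells that have the same index $x$. By Lemma 6.1, the resulting type is within $rq\varepsilon$ of $\sum t_iM_i$. As $\varepsilon$ is arbitrary and $\mathcal C(X)$ is closed, the combination lies in $\mathcal C(X)$. ∎

**Lemma 6.3.** *The extreme points of $\mathcal C(X)$ are affinely independent. Their images under any map $h:X\to Y$ are extreme points of $\mathcal C(Y)$.*

*Proof.* Suppose that $L_{\mathbf a}=\sum_{i\in I}s_iM_i$ is a convex combination with $s_i>0$ and $M_i\in\mathcal C(X)$. Place $M_i$ on $X\times\{i\}$ and form the same mixture on $X\times I$. It belongs to $\mathcal C$ by Lemma 6.2, and its image on $X$ is $L_{\mathbf a}$. So (G1) gives a partition $(w_i)$ into precise events with
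$$L_{\mathbf a}[w_i]=s_iM_i.\tag{2}$$

An affine dependence would give two convex combinations $\sum s_iM_i=\sum t_jM_j'$ of disjoint sets of extreme points. Let $\mathbf a$ have this type, and let $(w_i)$ and $(z_j)$ be the partitions given by (2). Some $w=w_i\wedge z_j$ is non-zero. We have $s_iM_i=L_{\mathbf a}[w]+L_{\mathbf a}[w_i\wedge\neg w]$, so Lemma 6.2 and extremality give $L_{\mathbf a}[w]=L(w)M_i$. Likewise $L_{\mathbf a}[w]=L(w)M_j'$, a contradiction.

Now let $L_{\mathbf a}$ be extreme, and let $hL_{\mathbf a}=\sum s_iM_i$ be a convex combination in $\mathcal C(Y)$ with $s_i>0$. Applying (2) to the coarsening of $\mathbf a$ by $h$ gives precise events $w_i$ with $h(L_{\mathbf a}[w_i])=s_iM_i$. Since $L_{\mathbf a}=\sum L_{\mathbf a}[w_i]$ is extreme, $L_{\mathbf a}[w_i]=s_iL_{\mathbf a}$. Hence every $M_i$ equals $hL_{\mathbf a}$. ∎

We can now list the 2-monotone classes.

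**Theorem 6.4 (2-monotone logics with interpolation).** *An axiomatic class of 2-monotone lower probabilities that contains $\mathbf{Prob}$ has interpolation iff it is $\mathbf{Bel}$, or $\mathbf{Bel}_2^\lambda$ for some $\lambda\in[0,1]$.*

*Proof.* The listed classes have interpolation by Propositions 3.2 and 4.1. Conversely, interpolation gives amalgamation, so the lemmas above apply.

Identify a lower probability on $\{0,1\}$ with the pair $(L(\{0\}),L(\{1\}))$. By Lemma 6.3, the planar set $\mathcal C(\{0,1\})$ has at most three extreme points. Two of them are $(1,0)$ and $(0,1)$. By symmetry, the third, if it exists, is $(l,l)$ with $0\le l<1/2$.

Let $M$ be an extreme point of $\mathcal C(X)$, and let $E$ be the set of points of positive upper probability. Then $M(A)$ depends only on $A\cap E$. If $\emptyset\ne A\subsetneq E$, neither $M(A)$ nor $M(X\setminus A)$ equals 1. By Lemma 6.3, the third extreme point then exists and $M(A)=l$. There are three cases.

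*There is no third extreme point.* Then $|E|=1$ always, and $\mathcal C=\mathbf{Prob}$.

*The third extreme point has $l>0$.* If $|E|\ge3$, two points of $E$ would give $l=M(\{x,x'\})\ge2l$. So $|E|\le2$, and $M=\tau_\lambda N_E$ with $\lambda=1-2l$. All such functions are images of $(l,l)$, and $\mathcal C(X)$ is the convex hull of its extreme points. Hence $\mathcal C=\mathbf{Bel}_2^\lambda$.

*The third extreme point has $l=0$.* Then $M=N_E$. By convexity and stability under images, either $\mathcal C=\mathbf{Bel}$, or there is a finite $k\ge2$ such that $\mathcal C$ consists of the belief functions with focal sets of size at most $k$. In the latter case we use the same count as for clusters in modal logic (cf. Maksimova, 1979). Map two $k$-element frames onto $\{0,1\}$, with fibres of sizes $(k-1,1)$ and $(1,k-1)$, and amalgamate their vacuous functions. A focal set of the amalgam projects onto both frames, so it is the whole fibre product, which has $2k-2$ points. Thus $2k-2\le k$, and $\mathcal C=\mathbf{Bel}_2$. ∎

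## 7. Arbitrary lower probabilities

We now drop 2-monotonicity and assume instead that $\mathcal C$ contains the vacuous function on two points. So $\mathbb A$ has an event $y$ with $L(y)=0$ and $U(y)=1$. By Lemma 5.2, we can fix $P_0,P_1\in K$ with $P_0(y)=0$ and $P_1(y)=1$.

### 7.1. Precise kernels

**Lemma 7.1.** *Let $a$ be an event, and write $U(a)-L(a)=\delta_1+\dots+\delta_n$ with $\delta_i\ge0$. Then $a$ is the disjoint join of a precise event $a_*$ of value $L(a)$ and of events $a_i$ with $L(a_i)=0$ and $U(a_i)=\delta_i$.*

*Proof.* By (G3), there are disjoint precise events $w,z_1,\dots,z_n$ of values $L(a),\delta_1,\dots,\delta_n$. Put
$$b=w\vee(z_1\wedge y)\vee\dots\vee(z_n\wedge y).$$
Evaluating at $P_0$ and $P_1$ shows that $L(z_i\wedge y)=0$, $U(z_i\wedge y)=\delta_i$, $L(b)=L(a)$ and $U(b)=U(a)$. So $(b,\neg b)$ and $(a,\neg a)$ have the same type, and the displayed splitting of $b$ can be copied to $a$. ∎

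If the precise events form a subalgebra, this makes $L$ an inner measure, as in the account of belief functions by Fagin and Halpern (1991). It remains to see what happens when they do not.

### 7.2. When precise events are not closed under meets

In this subsection we assume that there are precise events $u,v$ such that $u\wedge v$ is not precise. One such pair forces every event to be divisible. The case $t=1/2$ of the next lemma is the property that Nehring (2009) calls equidivisibility.

**Lemma 7.2.** *For every event $a$ and every $t\in[0,1]$, there is $e\le a$ with $\hat e=t\hat a$.*

*Proof.* Say that $a$ *can be halved* if this holds for $t=1/2$.

Let $\varepsilon>0$. Split $u$ into precise events of value at most $\varepsilon/2$. One of them has a non-precise meet with $v$, so we may assume that $L(u)\le\varepsilon/2$. Put $c=u\wedge v$ and $c'=\neg u\wedge\neg v$. The function $\hat c'-\hat c=1-\hat u-\hat v$ is constant. Remove from $c$ and $c'$ the kernels $c_*$ and $c'_*$ of Lemma 7.1. This leaves disjoint events $d,d'$ with
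$$\hat d=\hat c-\min\hat c=\hat c'-\min\hat c'=\hat d'.$$
So $d\vee d'$ can be halved. It has lower probability 0 and upper probability $\delta=2(U(c)-L(c))\in(0,\varepsilon]$. By copying and Lemma 5.2(ii), every event with lower probability 0 and upper probability $\delta$ can be halved.

By Lemma 7.1, any event is a disjoint join of a precise event, finitely many events of the kind just described, and a remainder of upper probability at most $\delta$. Precise events can be halved by (G3). Hence any event splits as $e\vee e'\vee r$ with $\hat e=\hat e'$ and $U(r)\le\varepsilon$.

Starting from $r_0=a$, split $r_{n-1}=e_n\vee e_n'\vee r_n$ in this way, with $U(r_n)\le1/n$. The events $s_n=e_1\vee\dots\vee e_n$ increase, the events $s_n\vee r_n$ decrease, and $\hat s_n=(\hat a-\hat r_n)/2$. By (G2), some event $e$ lies between the two sequences, and then $\hat e=\hat a/2$. So every event can be halved.

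Finally, start from $a_0=0$ and $b_0=a$, and repeatedly halve $b_n\wedge\neg a_n$. This gives $a_0\le a_1\le\dots\le b_1\le b_0$ with
$$\hat a_n=t_n\hat a,\qquad \hat b_n=(t_n+2^{-n})\hat a,\qquad t_n\le t\le t_n+2^{-n}.$$
Apply (G2) once more. ∎

Divisibility turns linear combinations of events into events. Lemma 5.2(ii) then restricts the shape of $K$ severely.

**Lemma 7.3.** $\mathcal C=\mathbf{Env}_2$.

*Proof.* Let $y=a\vee a'$ with $a,a'$ disjoint. We first show that $\hat a$ is a multiple of $\hat y$. Let $F$ be the linear span of $\hat a$, $\hat a'$ and $1-\hat y$. It contains the constants. We claim:

> (∗) Let $f,g,f',g'\in F$. If $f,g,f+g$ have the same ranges on $K$ as $f',g',f'+g'$ respectively, then the planar sets $(f,g)(K)$ and $(f',g')(K)$ are equal.

Write $f=\sum_cf_c\hat c$ and $g=\sum_cg_c\hat c$, where $c$ runs over $a,a',\neg y$. For small $\eta>0$, Lemma 7.2 lets us divide each $c$ in the proportions
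$$\tfrac13+\eta f_c,\qquad\tfrac13+\eta g_c,\qquad\tfrac13-\eta(f_c+g_c).$$
Joining corresponding parts gives a partition whose three cells have the functions $\frac13+\eta f$, $\frac13+\eta g$ and $\frac13-\eta(f+g)$. Every non-trivial subset of a three-element frame is a singleton or the complement of one. So the type of this partition is determined by $\eta$ and the three ranges. Do the same for $f',g'$ with the same $\eta$. Lemma 5.2(ii) gives (∗).

Next we show that $S=(\hat a,\hat a')(K)$ is centrally symmetric. Let $\mu(f)=(\min f+\max f)/2$, and put
$$f_\theta=\hat a\cos\theta+\hat a'\sin\theta,\qquad g_\theta=-\hat a\sin\theta+\hat a'\cos\theta .$$
The continuous function $\theta\mapsto\mu(f_\theta+g_\theta)-\mu(f_\theta)-\mu(g_\theta)$ takes opposite values at $0$ and $\pi$, so it vanishes at some $\theta$. For this $\theta$, put $f=f_\theta-\mu(f_\theta)$ and $g=g_\theta-\mu(g_\theta)$. The ranges of $f$, $g$ and $f+g$ are all symmetric about 0. By (∗), we get $(f,g)(K)=(-f,-g)(K)$. This set is the image of $S$ under an invertible affine map, so $S$ is centrally symmetric.

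The set $S$ lies in the non-negative quadrant and contains the origin, which is attained at $P_0$. The point $(s,s')$ of $S$ opposite to the origin therefore maximizes both coordinates. Hence $s+s'=\max\hat y=1$, and $\hat a,\hat a',\hat y$ have ranges $[0,s]$, $[0,1-s]$, $[0,1]$. The functions $s\hat y$, $(1-s)\hat y$, $\hat y$ have the same ranges. By (∗), $S$ is the segment from the origin to $(s,1-s)$. Thus $\hat a=s\hat y$.

The same argument applies to events below $\neg y$. Splitting an arbitrary event $b$ by $y$, and evaluating at $P_1$ and $P_0$ to find the coefficients, we obtain
$$\hat b=P_1(b)\,\hat y+P_0(b)\,(1-\hat y).$$
So $L=\min(P_0,P_1)$ on $\mathbb A$, and $\mathcal C\subseteq\mathbf{Env}_2$.

Conversely, let $P,Q$ be probabilities on $X$. Divide $y$ in the proportions given by $P$, divide $\neg y$ in those given by $Q$, and join corresponding parts. The resulting partition has type $\min(P,Q)$. ∎

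### 7.3. The classification

**Theorem 7.4 (Lower probability logics with interpolation).** *Let $\mathcal C$ be an axiomatic class of coherent lower probabilities that contains all probabilities and the vacuous function on a two-element frame. Then $\mathcal C$ has interpolation iff it is $\mathbf{Bel}$, $\mathbf{Bel}_2$ or $\mathbf{Env}_2$.*

*Proof.* The three classes satisfy the assumptions, and they have interpolation by Propositions 3.2 and 4.1. Conversely, let $\mathcal C$ have interpolation, hence amalgamation, and let $\mathbb A$ be as in Lemma 5.1. If the precise events are not closed under meets, Lemma 7.3 gives $\mathcal C=\mathbf{Env}_2$. Otherwise they form a subalgebra on which $L$ is additive, and Lemma 7.1 gives
$$L(a\vee b)+L(a\wedge b)\ge L(a_*\vee b_*)+L(a_*\wedge b_*)=L(a)+L(b).$$
So Theorem 6.4 applies. Among the classes listed there, only $\mathbf{Bel}$ and $\mathbf{Bel}_2$ contain the vacuous function on two points. ∎

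**Corollary 7.5 (Characterization of belief function logic).** *The class of belief functions is the only axiomatic class of coherent lower probabilities that has interpolation and contains all probabilities and all MEL models. Among the MEL models, it suffices to require the vacuous function on three points.*

*Proof.* The vacuous function on two points is an image of the one on three points, so Theorem 7.4 applies. In $\mathbf{Bel}_2$ and in $\mathbf{Env}_2$, the function $(L+U)/2$ is always a probability. For the vacuous function on three points, it gives $1/2$ to each singleton, so these two classes are excluded. ∎

In particular, interpolation fails for $k$-monotone lower probabilities for every finite $k\ge2$, and for every other axiomatic class that properly contains $\mathbf{Bel}$.

## 8. Conclusions

The logic FB(MEL, Ł) combines probability and MEL by one particular construction. We have shown that, among logics of coherent lower probabilities defined by axiom schemes, any combination of the two with interpolation has the same models. The proofs use only closedness, stability under images and amalgamation. So the theorems can also be read, without any logical language, as classifications of the calculi in which two consistent marginals always have a joint. Table 1 summarizes the situation.

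| Class | All probabilities | Ignorance on one proposition | All MEL models | Interpolation |
|---|---|---|---|---|
| $\mathbf{Bel}$ | yes | yes | yes | yes |
| $\mathbf{Bel}_2$, $\mathbf{Env}_2$ | yes | yes | no | yes |
| $\mathbf{Bel}_2^\lambda$, $0\le\lambda<1$ | yes | no | no | yes |
| Necessity measures | no | yes | yes | yes |
| $k$-monotone, $2\le k<\infty$ | yes | yes | yes | no |
| All lower probabilities | yes | yes | yes | no |

*Table 1. Interpolation in classes of lower probabilities.*

None of the following three assumptions can be removed from Theorem 7.4.

- *Ignorance.* The classes $\mathbf{Bel}_2^\lambda$ with $\lambda<1$ satisfy all the other assumptions and have interpolation.
- *Probabilities.* Necessity measures have amalgamation: take the minimum of the two possibility distributions on the fibre product.
- *Coherence.* Arbitrary monotone set functions have amalgamation: give each subset of the fibre product the largest value of a cylinder, over either factor, that it contains.

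Two classifications remain open. One concerns the classes that contain all probabilities but are neither 2-monotone nor able to express total ignorance. The other concerns the logics between FB(MEL, Ł) and possibilistic logic, where property (G3) is no longer available.

## References

Banerjee, M., and Dubois, D. (2014). A simple logic for reasoning about incomplete knowledge. *International Journal of Approximate Reasoning*, 55.

Bérczi, K., Gehér, B., Imolay, A., Lovász, L., Maga, B., and Schwarcz, T. (2025). Matroid products via submodular coupling. *Proceedings of STOC 2025*.

Derr, R., and Williamson, R. C. (2023). Systems of precision: coherent probabilities on pre-Dynkin systems and coherent previsions on linear subspaces. *Entropy*, 25.

Dubois, D., Godo, L., and Prade, H. (2023). An elementary belief function logic. *Journal of Applied Non-Classical Logics*, 33. arXiv:2303.13168.

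Fagin, R., and Halpern, J. Y. (1991). Uncertainty, belief, and probability. *Computational Intelligence*, 7.

Godo, L., Hájek, P., and Esteva, F. (2003). A fuzzy modal logic for belief functions. *Fundamenta Informaticae*, 57.

Hájek, P., Godo, L., and Esteva, F. (1995). Fuzzy logic and probability. *Proceedings of UAI 1995*.

Halpern, J. Y., and Pucella, R. (2002). A logic for reasoning about upper probabilities. *Journal of Artificial Intelligence Research*, 17.

Hodges, W. (1993). *Model Theory*. Cambridge University Press.

Jiroušek, R., Vejnarová, J., and Daniel, M. (2007). Compositional models of belief functions. *Proceedings of ISIPTA 2007*.

Maksimova, L. L. (1977). Craig's theorem in superintuitionistic logics and amalgamable varieties of pseudo-Boolean algebras. *Algebra and Logic*, 16.

Maksimova, L. L. (1979). Interpolation theorems in modal logics and amalgamable varieties of topological Boolean algebras. *Algebra and Logic*, 18.

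Marchioni, E. (2008). Representing upper probability measures over rational Łukasiewicz logic. *Mathware & Soft Computing*, 15.

Miranda, E., and Zaffalon, M. (2020). Compatibility, desirability, and the running intersection property. *Artificial Intelligence*, 283.

Mundici, D. (2011). *Advanced Łukasiewicz Calculus and MV-algebras*. Springer.

Nehring, K. (1999). Capacities and probabilistic beliefs: a precarious coexistence. *Mathematical Social Sciences*, 38.

Nehring, K. (2009). Imprecise probabilistic beliefs as a context for decision-making under ambiguity. *Journal of Economic Theory*, 144.

Shafer, G. (1976). *A Mathematical Theory of Evidence*. Princeton University Press.

Studený, M. (1995). Marginal problem in different calculi of AI. In *Advances in Intelligent Computing, IPMU '94*. Springer.

Vorob'ev, N. N. (1962). Consistent families of measures and their extensions. *Theory of Probability and Its Applications*, 7.

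Walley, P. (1991). *Statistical Reasoning with Imprecise Probabilities*. Chapman and Hall.
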